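# A PAC-Bayesian Depth Hierarchy for Neural Networks of Any Width

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayesian bounds for Bayesian neural networks have been observed to tighten with depth. This leaves open whether a shallower network can close the gap by growing wider or by changing its prior variance. We prove that it cannot, already for Gaussian classes with unequal covariances. For a network with $L$ ReLU layers, arbitrary widths and arbitrary Gaussian prior variances, every posterior with KL-divergence $K$ has excess negative log-likelihood at least $c(1+K)^{-4L}$. A mean-field posterior on a network with linear bottlenecks attains this bound up to logarithms. As a result, the best averaged learning curve of exact Bayesian inference at depth $L$ is $m^{-4L/(4L+1)}$, up to logarithms. The proof shows that, at a random point of a line segment, any such posterior is indistinguishable from a random piecewise affine function with $O(K^L)$ pieces, however many neurons it has.

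## 1 Introduction

Do deep Bayesian networks generalize better than shallow ones? The paper *PAC-Bayesian Neural Network Bounds* (see also Adi et al., 2020; Gat et al., 2022) argues that they do. It considers the negative log-likelihood (NLL) loss, a Gaussian prior and Gaussian class-conditional inputs, and reports that its bound improves as layers are added. The evidence is empirical, and the comparison fixes the parameter count and the prior variance. Neither restriction is inherent to the Bayesian setting. A PAC-Bayesian bound charges only for the KL-divergence from the prior, so neurons that remain at their prior are free, and a wide layer can average many of them into a smooth function. Arguments that count neurons therefore do not settle the question.

In this work we determine the tradeoff between risk and KL-divergence in this setting at every depth, optimized over all widths, all prior variances and all posteriors. With $L$ ReLU layers and $K$ nats, the smallest excess NLL is $K^{-4L}$, up to logarithmic factors. The corresponding rates for $m$ examples are
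$$m^{-4/5},\quad m^{-8/9},\quad m^{-12/13},\quad\dots$$
for one, two, three and more ReLU layers. The hierarchy holds for each fixed data distribution in the model whose class covariances are not all equal. Two Gaussians on the real line suffice.

The optimal networks have a linear bottleneck between consecutive ReLU layers. If such layers are forbidden, the lower bound still holds, and depth $2L+1$ is polynomially better than depth $L$ at any width.

Our main contribution is the lower bound. It rests on a structure theorem in which the KL-divergence takes the role that width has in the classical count of linear pieces. Its constants depend on neither the widths nor the weight scales. This is what allows us to use it at accuracies polynomially smaller than $1/K$.

## 2 Related Work

PAC-Bayesian bounds for unbounded losses were studied by Alquier et al. (2016) and Germain et al. (2016). Dziugaite & Roy (2017) optimized PAC-Bayesian bounds over factorized Gaussian posteriors, the family used by Blundell et al. (2015). Adi et al. (2020) and Gat et al. (2022) relate depth to the moment generating function in the bound, through input gradients. These works give upper bounds, which do not limit what a shallower network could achieve.

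Depth separations in approximation theory bound the number of neurons. Telgarsky (2016) counts linear pieces. Yarotsky (2017) and Safran & Shamir (2017) apply this count to curved targets, and Safran (2026) separates all adjacent depths. Our upper bound adapts Yarotsky's approximation of the square, with many teeth per layer as in Lu et al. (2021). The last step of our lower bound, which passes from few pieces to large error, also comes from this literature.

Two works on unbounded width are closest to ours. Parkinson et al. (2024) separate one from two hidden layers in sample complexity, under a weight-norm penalty. Vaintrob & Hänni (2026) show that, with bounded activations and mean-field scaling, a target of low prior cost per neuron is approximated by a network whose width is polynomial in that cost, the dimension and the inverse accuracy. Both arguments subsample neurons. Such guarantees cannot detect the present hierarchy, because on an interval a single layer of $O(\varepsilon^{-1/2})$ neurons with bounded total norm already approximates a parabola within $\varepsilon$.

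Contraction rates for Bayesian networks were obtained by Polson & Ročková (2018), Chérief-Abdellatif (2020) and Castillo & Egels (2024), among others. Lower bounds tied to the prior are known for Gaussian processes (Castillo, 2008; Giordano et al., 2022), which describe only the infinite-width limit. To our knowledge, ours are the first matching bounds at every depth that hold uniformly over widths and prior variances.

## 3 Background

The training set $S$ consists of $m$ independent pairs $(x,y)\sim D$, with $x\in\mathbb R^d$ and $y\in\{1,\dots,k\}$. Throughout, every label has positive probability, and $x$ given $y$ is $N(\mu_y,\Sigma_y)$ with $\Sigma_y\succ0$. We assume that **the covariances are not all equal**. The true label distribution is then $\pi^*(\cdot|x)=\operatorname{softmax}f^*(x)$, where each $f^*_y$ is a quadratic polynomial.

A network with $M$ affine layers computes
$$h^0=x,\qquad z^i=\sigma_iW^ih^{i-1}+\tau_ib^i\in\mathbb R^{N_i},\qquad h^i=\phi_i(z^i),\qquad f_w(x)=z^M\in\mathbb R^k,$$
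and predicts $\pi_w(\cdot|x)=\operatorname{softmax}f_w(x)$. Each $\phi_i$, $i<M$, is the ReLU or the identity. The *depth* $L$ is the number of ReLU layers, and we allow $M\le 2L+1$. A network is *plain* if it has no identity layer.

Under the prior $p$, the entries of $w=(W^i,b^i)_i$ are independent standard Gaussians. The widths $N_i$ and the scales $\sigma_i,\tau_i\ge0$ are arbitrary and may depend on $m$ and $D$. The *standard prior* has $\sigma_i^2=1/N_{i-1}$ and $\tau_i=1$.

Let $L_D(w)$ and $L_S(w)$ be the risk and the empirical risk for the loss $-\log\pi_w(y|x)$. The excess risk over $\pi^*$ and the squared Hellinger error are
$$\mathcal E(w)=\mathbb E_x\,KL\big(\pi^*(\cdot|x)\,\|\,\pi_w(\cdot|x)\big),\qquad H(w)=\mathbb E_x\sum_y\Big(\sqrt{\pi_w(y|x)}-\sqrt{\pi^*(y|x)}\Big)^2 .$$
They satisfy $H\le\mathcal E$.

The bound of Alquier et al. (2016) states that, for $\lambda>0$ and with probability at least $1-\delta$, every posterior $q$ satisfies
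$$\mathbb E_qL_D\le\mathbb E_qL_S+\frac{KL(q\|p)+\log\mathbb E_{p,S}\,e^{\lambda(L_D-L_S)}+\log(1/\delta)}{\lambda}.\tag{1}$$
The part that depends on $q$ is $\mathbb E_qL_S+KL(q\|p)/\lambda$. At $\lambda=m$ its minimizer is the Bayes posterior (Germain et al., 2016). For a fixed $q$, its expectation exceeds the risk of $\pi^*$ by
$$\mathbb E_q\mathcal E+KL(q\|p)/\lambda.\tag{2}$$

## 4 Risk and KL-Divergence at Depth $L$

Our main theorem determines how small the two terms of Eq. (2) can be made together.

**Theorem 1.** *For every $L\ge1$ there are $c,C>0$, depending only on $L$ and $D$, such that the following holds.*

*(a) For every network of depth $L$, with any widths and prior scales, and for every posterior $q$,*
$$\mathbb E_q\mathcal E\ \ge\ \mathbb E_qH\ \ge\ c\,\big(1+KL(q\|p)\big)^{-4L}.\tag{3}$$

*(b) For every integer $B\ge2$ there are a network of depth $L$, with the standard prior and at most $CB$ weights, and a factorized Gaussian posterior $q$, such that*
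$$KL(q\|p)\le CB\log B,\qquad \mathbb E_q\mathcal E\le CB^{-4L}\log^2B.\tag{4}$$
*Plain networks of depths $2L-1$ and $2L$ also achieve Eq. (4).*

Part (a) survives the usual ways of choosing a prior. Its right-hand side is convex in the KL-divergence, so by the chain rule it holds under any hyperprior on the widths and scales. It also holds, with expected risk and expected KL-divergence, for priors centered at a layerwise Gaussian initialization. Indeed, averaging over the initialization gives a centered prior and does not increase the KL-divergence.

The lower bound follows from the next theorem, which involves no data distribution. We write $TV(X,X')$ for the total variation distance between the laws of $X$ and $X'$.

**Theorem 2.** *For all $L,k$ and $\delta>0$ there is $C=C(L,k,\delta)$ with the following property. Take any network of depth $L$, any segment $x(t)=x_0+tv$, any $K\ge1$, any posterior $q$ with $KL(q\|p)\le K$, and any integer $B\ge CK$. Then there are functions $\tilde f_w:[0,1]\to\mathbb R^k$, affine on every interval $(jB^{-L},(j+1)B^{-L})$, such that under $w\sim q$,*
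$$\int_0^1TV\big(f_w(x(t)),\,\tilde f_w(t)\big)\,dt\le\delta.\tag{5}$$

The function $\tilde f_w$ is explicit. In the $l$-th ReLU layer we divide $[0,1]$ into $B^l$ cells, and on each cell we switch off the neurons that change sign in it. For an individual $w$, this can change the output substantially. Eq. (5) says that the *law* of the output barely changes. Since total variation has no length scale, the conclusion applies at every accuracy.

The proof has three steps.

First, we show that a perturbation of a layer is invisible at the output if it is smaller, by a factor of order $\sqrt K$, than independent Gaussian noise in that layer. This holds whatever the subsequent widths are.

Second, we follow the neurons that switch on as $t$ increases. Under the prior, their contribution to the next layer is a Gaussian Markov process in $t$. We show that its covariance grows by a factor $1+O(1/K)$ on most cells.

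Third, we apply the chain rule for the KL-divergence to this process in both directions of time. The forward direction shows that the neurons switching on in a typical cell act as independent noise. The two directions together show that the posterior is nearly invariant under such noise, up to a small drift. The first step hides the drift.

The full proofs are in Sections 7.1–7.5 of the Appendix.

## 5 Application to Bayesian Inference

Balancing the two terms of Eq. (2), with $B=\lceil\lambda^{1/(4L+1)}\rceil$ in Theorem 1(b), gives the optimal value of the PAC-Bayesian objective.

**Corollary 1.** *For $\lambda\ge2$, with the infimum taken over all networks of depth $L$ and all posteriors,*
$$c\,\lambda^{-\frac{4L}{4L+1}}\ \le\ \inf\Big\{\mathbb E_q\mathcal E+\frac{KL(q\|p)}\lambda\Big\}\ \le\ C\,\lambda^{-\frac{4L}{4L+1}}\log^2\lambda .$$

The same exponent governs exact Bayesian inference. Let $q_t$ be the Bayes posterior after $t$ examples, and let $\bar\pi_t=\mathbb E_{q_t}\pi_w$ be its averaged prediction. Define
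$$e_t=\mathbb E_S\Big[\mathbb E_x\,KL\big(\pi^*(\cdot|x)\,\|\,\bar\pi_t(\cdot|x)\big)+\mathbb E_{q_t}H\Big].\tag{6}$$
The first term is the excess test NLL of the averaged prediction. The second is the error of a posterior draw, so it also accounts for the uncertainty that the posterior reports.

**Theorem 3.** *For $m\ge2$, with the infimum taken over all networks of depth $L$, and with $c,C$ depending only on $L$ and $D$,*
$$c\,m^{-\frac{4L}{4L+1}}\ \le\ \inf\ \frac1m\sum_{t=0}^{m-1}e_t\ \le\ C\,m^{-\frac{4L}{4L+1}}\log^2m.\tag{7}$$
*Plain networks of depths $2L-1$ and $2L$ also achieve the upper bound.*

Since $e_t\le2\,\mathbb E_S\mathbb E_{q_t}\mathcal E$, the lower bound also applies to the averaged excess of the risk on the left of Eq. (1). The passage from Theorem 1 to Theorem 3 uses established arguments of Barron (1998), Walker (2004), Zhang (2006) and Castillo (2008). We give it in Section 7.6.

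## 6 Discussion and Future Work

For Gaussian classes with unequal covariances, each additional ReLU layer improves the optimal rate by a power of the sample size. Neither width nor prior variance can replace a layer. In particular, making the input gradients of the prior small by shrinking its variance does not improve the exponent. The benefit of depth appears in the KL term.

Unequal covariances are necessary, since otherwise the log-odds are affine and a fixed shallow network represents them exactly. Gaussianity is not needed for Theorem 1(a). Its proof uses only a ball on which the input density and the label probabilities are bounded below, and on which some log-odds is $C^2$ with nonzero Hessian.

Two questions remain open. For plain networks of depth $L$, we place the exponent of $1/K$ between $4\lceil L/2\rceil$ and $4L$, and we do not determine it for $L\ge2$. Also, the lower bound of Theorem 3 concerns the sum of the two terms in Eq. (6). We have not proved it for the averaged prediction alone.

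## 7 Appendix

### 7.1 Preliminaries

In Sections 7.1–7.4 we have $KL(q\|p)\le K$ with $K\ge1$, and probabilities refer to $q$ unless stated otherwise. The letters $g,g',g_i$ denote standard Gaussian vectors independent of everything else. It suffices to prove each statement with $\delta\in(0,1)$ replaced by a fixed multiple of $\delta$. We use the following standard facts.

**(P1)** Suppose two groups of variables are independent under $p$. Given the first group, the conditional law of the second has KL-divergence at most $K/\delta$ from its prior, except with probability $\delta$. This follows from the chain rule and Markov's inequality.

**(P2)** We have $q(A)\le2K/\log(1/p(A))$ and $\mathbb E_qX\le K+\log\mathbb E_pe^X$. If $G\sim N(0,I_n)$ under $p$, taking $X=|G|^2/4$ gives $\mathbb E_q|G|^2\le4K+2n$.

**(P3)** We have $TV\le\sqrt{KL/2}$ and $\int(\sqrt{dq}-\sqrt{dp})^2\le KL$. In particular, for fixed $a,a'\in\mathbb R^n$, $\rho>0$ and $\rho'\ge0$,
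$$TV(a+\rho g,\ a'+\rho'g)\le 2\big(|a-a'|+\sqrt n\,|\rho-\rho'|\big)/\rho .$$

We also use that the total variation between two mixtures with the same weights is at most the average total variation between their components.

### 7.2 Noise hides small perturbations

A *tail with $j$ layers* is the random map $F$ that sends the pre-activation $z^{M-j}\in\mathbb R^n$ to the output $z^M$.

**Lemma 1.** *For all $j,k,\delta$ there is $c\in(0,1]$ with the following property. Let $F$ be a tail with $j$ layers and let $a,a'$ be random vectors in $\mathbb R^n$. Under $p$, suppose the pairs $(a_i,a'_i)$ are i.i.d. centered Gaussian, independent of the weights of $F$, with $\operatorname{Var}(a_i-a_i')=v^2$. Let $q$ be a joint law of $a$, $a'$ and these weights, with $KL(q\|p)\le K$. If $v,\rho,\rho'\ge0$ satisfy*
$$v+|\rho-\rho'|\le c\rho/\sqrt K,$$
*then $TV\big(F(a+\rho g),F(a'+\rho'g)\big)\le\delta$.*

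*Proof.* We may assume $\rho>0$, and we use induction on $j$. Put $\Delta=|a-a'|+\sqrt n|\rho-\rho'|$. By (P2),
$$\mathbb E\Delta\le c\rho\sqrt{4+2n/K}.$$
Fix a large constant $A=A(\delta,k)\ge k$. If $n\le AK$, then (P3) bounds the distance by $2c\sqrt{4+2A}$, which is at most $\delta$ for small $c$. This covers $j=0$, where $n=k$.

Now let $n>AK$, and condition on $(a,a')$. Outside an event of probability $3\delta$, the following hold:

- At least $n/4$ coordinates of $a$ are nonnegative. This fails with prior probability at most $e^{-n/8}$, so (P2) applies.
- We have $\Delta\le3c\rho\sqrt{n/K}/\delta$.
- The weights of $F$ have conditional KL-divergence at most $K'=K/\delta$.

Fix such a pair $(a,a')$. Write $F(z)=F_1(\sigma W\phi(z)+\tau b)$, and let $\Omega$ consist of $b$ and the weights of $F_1$. Put $h=\phi(a+\rho g)$ and $h'=\phi(a'+\rho'g)$.

We use the pinning argument of Montanari (2008) and Raghavendra & Tan (2012). Draw $T=\lceil K'/\delta^2\rceil$ independent copies $(h_i,h_i')$ of $(h,h')$, independently of the weights. For large $A$ we have $T\le n/16$. Given the copies, reveal $\Omega$ and then the pairs $(Wh_i,Wh_i')$ in order. By the chain rule, the conditional KL-divergences of these $T$ pairs sum to at most $K'$. Hence for some index $i$ the expected $i$-th term is at most $\delta^2$.

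Identify the $i$-th copy with $(h,h')$, and let $P$ be the orthogonal projection onto the span of the earlier copies. Under the prior, given $(\Omega,WP)$, the vector $Wh$ has the law of $WPh+|P^\perp h|g'$. By (P3), at a cost of $\delta$ each in total variation, we may replace $F(a+\rho g)$ and $F(a'+\rho'g)$ by
$$F_1(\bar a+\bar\rho g')\quad\text{and}\quad F_1(\bar a'+\bar\rho'g').$$
Here $\bar a=\sigma WPh+\tau b$ and $\bar\rho=\sigma|P^\perp h|$, and the primed quantities are defined from $h'$. Given the copies, $(\bar a,\bar a',F_1)$ is of the form in the lemma, with budget $K'$ and $\bar v=\sigma|P(h-h')|$.

It remains to check the size condition. Since $\mathbb E|h-h'|\le\Delta$, with probability at least $1-\delta$,
$$\bar v+|\bar\rho-\bar\rho'|\le2\sigma|h-h'|\le6c\sigma\rho\sqrt{n/K}/\delta^2.\tag{8}$$

The coordinates of $h$ are independent, and $h$ is independent of $P$. A coordinate at which $a$ is nonnegative has covariance at least $\rho/2$ with the corresponding coordinate of $g$, and hence variance at least $\rho^2/4$. Since $\operatorname{tr}P\le2T$,
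$$\mathbb E\big[|P^\perp h|^2\,\big|\,P\big]\ge\frac{\rho^2}4\Big(\frac n4-2T\Big)\ge\frac{\rho^2n}{32}.$$
The norm $|P^\perp h|$ is $\rho$-Lipschitz in $g$, so the Gaussian Poincaré inequality bounds its variance by $\rho^2$. For large $A$, Chebyshev's inequality gives $|P^\perp h|\ge\rho\sqrt n/12$ with probability at least $1-\delta$. Together with Eq. (8), this yields
$$\bar v+|\bar\rho-\bar\rho'|\le72\,c\,\delta^{-5/2}\,\bar\rho/\sqrt{K'}.$$
For small $c$ the induction hypothesis applies to $F_1$. The total error is at most $8\delta$. ∎

### 7.3 Most cells are regular

Consider neurons $z_j(t)=\alpha_jt+\beta_j$, $j\le N$, where the vectors $\zeta_j=(\alpha_j,\beta_j)^\top$ are i.i.d. centered Gaussian under $p$. If $\alpha_j\ne0$, the *knot* of neuron $j$ is $t_j=-\beta_j/\alpha_j$. A neuron with $t_j\in(0,1)$ is *rising* if $\alpha_j>0$ and *falling* if $\alpha_j<0$. Define
$$\Gamma_t=\sum_{j\text{ rising},\ t_j\le t}\zeta_j\zeta_j^\top .$$
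Divide $[0,1]$ into $B$ open cells of length $1/B$. A cell with left endpoint $s$ is *$\theta$-regular* if it contains no rising knot, or if $\Gamma_s\succ0$ and $\Gamma_t\preceq(1+\theta)\Gamma_s$ for all $t$ in the cell.

**Lemma 2.** *Under $q$, the expected fraction of cells that are not $\theta$-regular is at most $\delta+C_\delta(K+1/\theta)/B$.*

*Proof.* If the prior covariance of $\zeta_j$ is singular, all knots coincide and at most one cell is irregular. Otherwise, up to a common positive factor,
$$z_j(t)=G_{j1}(t-t_0)+\omega G_{j2},$$
where $G_j\sim N(0,I_2)$ under $p$, $t_0\in\mathbb R$ and $\omega>0$. Put $r(t)=\sqrt{(t-t_0)^2+\omega^2}$ and $R_j=|G_j|$. Polar coordinates show that, under $p$, a neuron is rising with its knot in $dt$ with probability $\omega\,dt/(2\pi r(t)^2)$. This event is independent of $R_j$, and on it $\alpha_j=R_j\omega/r(t_j)$.

Divide $[0,1]$ into $J=\lceil1/\delta\rceil$ equal windows. Discard the first three windows and those within distance $4/J$ of $t_0$. Their total length is at most $13\delta$. Also discard the at most $J$ cells that meet more than one window.

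Let $V$ be a remaining window, preceded by $V_1,V_2,V_3$ in this order. On the union of these four windows, $r$ is $1$-Lipschitz and at least $1/J$, so it varies by a factor of at most $5$. The density of knots therefore varies by a factor of at most $25$. After a common rescaling, $R_j\le\alpha_j\le5R_j$ for all rising neurons with knots in this union.

Let $\nu$ be the prior expected number of rising knots in $V$. Since $\mathbb E_pe^{R_j^2/4}=2$, (P2) gives
$$\mathbb E_q\#\{j\text{ rising}:t_j\in V\}\le K+2\nu,\qquad \mathbb E_q\sum_{j\text{ rising},\ t_j\in V}R_j^2\le4(K+\nu).\tag{9}$$
If $\nu\le1600K/\delta$, the first estimate bounds the expected number of irregular cells in $V$ by $C_\delta K$.

Suppose instead that $\nu>1600K/\delta$. Under $p$, the number of rising neurons with $t_j\in V_1$ and $R_j\ge1$ is binomial with mean at least $\nu/50$. It is below $\nu/100$ with probability at most $e^{-\nu/400}$. The same holds for $V_3$. By (P2), both counts are at least $\nu/100$ with $q$-probability at least $1-\delta$. We work on this event.

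Write $\chi(t)=(1,-t)^\top$, so that $\zeta_j=\alpha_j\chi(t_j)$. For $t\in V$, $t'\in V_1$ and $t''\in V_3$, the vector $\chi(t)$ is a combination of $\chi(t')$ and $\chi(t'')$ with coefficients of absolute value at most $4$. Hence
$$\chi(t)\chi(t)^\top\preceq32\big(\chi(t')\chi(t')^\top+\chi(t'')\chi(t'')^\top\big).$$
Summing over at least $\nu/100$ disjoint pairs of neurons shows that, for all $s,t\in V$, we have $\Gamma_s\succ0$ and $\chi(t)\chi(t)^\top\preceq(3200/\nu)\Gamma_s$.

A cell in $V$ is therefore regular whenever $(80000/\nu)\sum R_j^2\le\theta$, where the sum runs over its rising knots. By Eq. (9), the expected number of cells in $V$ that violate this is $O(1/\theta)$. Summing over the windows completes the proof. ∎

### 7.4 Theorem 2 – proof

We first treat a single layer.

**Lemma 3.** *Consider a ReLU layer whose input is a fixed affine function of $t\in[0,1]$. Suppose the weights of this layer and of all later layers have a joint law with KL-divergence at most $K$. On each of $B$ cells, switch off the neurons of this layer whose knots lie in that cell. If $B\ge C(L,k,\delta)K$, the total variation between the original and the modified output, averaged over $t$, is at most $\delta$.*

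*Proof.* We switch off the rising neurons first and the falling neurons afterwards. The second operation is the first with $t$ replaced by $1-t$, and the argument below allows arbitrary values for the neurons that are not being modified. So it suffices to treat the rising neurons.

Condition on the weights of the layer. By (P1), except with probability $\delta$, the later weights have KL-divergence at most $K'=K/\delta$. Let $W_j\in\mathbb R^n$ be the columns of the next weight matrix, and let $F$ be the tail that follows it. Put
$$Y_t=\sum_{j\text{ rising},\ t_j\le t}W_j\zeta_j^\top\in\mathbb R^{n\times2}.$$
Let $\Omega$ consist of the columns of the neurons that are not rising, the next bias, and the weights of $F$. For $t$ in a cell with left endpoint $s$, the next pre-activations before and after the modification are
$$Z=\sigma Y_t(t,1)^\top+U(t),\qquad\tilde Z=\sigma Y_s(t,1)^\top+U(t).$$
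Here $U(t)$ is a fixed linear combination of the columns and the bias contained in $\Omega$.

**The chain rule in both directions.** Let $\Phi(s)$ be the KL-divergence of $(Y_s,\Omega)$ from its prior law, and let $\Phi(s,t)$ be that of $(Y_s,Y_t,\Omega)$. Under $p$, the process $Y$ has independent increments and is independent of $\Omega$. It is thus Markov in both directions of time. For $s_1<\dots<s_r$, the chain rule and the convexity of the KL-divergence give
$$\sum_i\big[\Phi(s_i,s_{i+1})-\Phi(s_i)\big]\le K',\qquad\sum_i\big[\Phi(s_i,s_{i+1})-\Phi(s_{i+1})\big]\le K'.$$
All the terms are nonnegative. Apply these inequalities to the left endpoints of the cells, interlaced with their translates by a fixed offset in $(0,1/B)$, and average over the offset. With $\kappa(t)=2\Phi(s,t)-\Phi(s)-\Phi(t)$, we obtain
$$\int_0^1\kappa(t)\,dt\le2K'/B.\tag{10}$$

Set $\theta=c^2/K'$, with $c$ from Lemma 1. A cell without rising knots is not modified. So fix $t$ in a $\theta$-regular cell that has a rising knot, and write $\kappa=\kappa(t)$.

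Change basis in $\mathbb R^2$ so that $\Gamma_s=I$ and $\Gamma_t-\Gamma_s=\operatorname{diag}(\theta_1,\theta_2)$, where $0\le\theta_i\le\theta$. Let $y_1,y_2$ be the columns of $Y_s$ in this basis, and let $\xi_1,\xi_2$ be the dual coordinates of $(t,1)$. Then
$$\tilde Z=\sigma\sum_i\xi_iy_i+U(t).$$
Under $p$, the $y_i$ are independent standard Gaussian vectors, and the columns of $Y_t$ can be written as $y_i+\sqrt{\theta_i}\,g_i$.

**The new neurons act as noise.** Let $u,u_s,u_t$ be the densities, relative to $p$, of $(Y_s,Y_t,\Omega)$, $(Y_s,\Omega)$ and $(Y_t,\Omega)$. Under the measure $u_sp$, the pair $(Y_s,\Omega)$ has its posterior law, and $Y_t-Y_s$ is an independent draw from its prior. Since $KL(up\|u_sp)=\Phi(s,t)-\Phi(s)\le\kappa$, (P3) gives
$$TV\big(F(Z),F(\tilde Z+\rho g)\big)\le\sqrt\kappa,\qquad\rho^2=\sigma^2\sum_i\theta_i\xi_i^2.\tag{11}$$

**The posterior is nearly invariant under this noise.** Norms and inner products in this step are those of $L^2(p)$. Comparing both $u_s$ and $u_t$ with $u$ through (P3) gives $\|\sqrt{u_s}-\sqrt{u_t}\|^2\le2\kappa$. Thus $\psi=\sqrt{u_s}$ satisfies $\langle\psi,\sqrt{u_t}\rangle\ge1-\kappa$. Since $\sqrt{u_t}$ is a unit vector that depends only on $(Y_t,\Omega)$,
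$$\big\|\mathbb E_p[\psi\mid Y_t,\Omega]\big\|^2\ge1-2\kappa.\tag{12}$$

Put $r_i=(1+\theta_i)^{-1/2}$ and $y_i'=r_i(y_i+\sqrt{\theta_i}\,g_i)$. Under $p$, the pair $(y,y')$ is exchangeable and $y'$ is a rescaling of $Y_t$. Let $\mathsf M$ be the Markov operator of the transition $y\mapsto y'$, with $\Omega$ held fixed. This is a Mehler operator. It is diagonal in the Hermite basis, with eigenvalues $r_1^{l_1}r_2^{l_2}\in[0,1]$. Eq. (12) says that $\|\mathsf M\psi\|^2\ge1-2\kappa$, and therefore
$$\langle\psi,\mathsf M\psi\rangle\ge\|\mathsf M\psi\|^2\ge1-2\kappa .$$
Equivalently, $\mathbb E_p(\psi(y,\Omega)-\psi(y',\Omega))^2\le4\kappa$. By Cauchy–Schwarz, $\mathbb E_p|u_s-\mathsf Mu_s|\le4\sqrt\kappa$.

When $(y,\Omega)$ has its posterior law, $(y',\Omega)$ has density $\mathsf Mu_s$. Consequently,
$$TV\big(F(\tilde Z),F(a'+\rho'g)\big)\le2\sqrt\kappa,\tag{13}$$
where
$$a'=\sigma\sum_ir_i\xi_iy_i+U(t),\qquad\rho'^2=\sigma^2\sum_ir_i^2\theta_i\xi_i^2 .$$

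**Hiding the drift.** We compare Eqs. (11) and (13) by applying Lemma 1 with $a=\tilde Z$. Under $p$, the coordinate pairs of $(a,a')$ are i.i.d. centered Gaussian and independent of $F$. Since $0\le1-r_i\le\theta_i/2$,
$$v^2=\sigma^2\sum_i(1-r_i)^2\xi_i^2\le\theta\rho^2/4,\qquad|\rho-\rho'|\le\theta\rho/2 .$$
Hence $v+|\rho-\rho'|\le\sqrt\theta\rho=c\rho/\sqrt{K'}$, and Lemma 1 applies with budget $K'$. We conclude that
$$TV\big(F(Z),F(\tilde Z)\big)\le3\sqrt{\kappa(t)}+\delta .$$

Finally, we average over $t$ and over the weights of the layer. By Eq. (10) and Lemma 2, the total error is at most
$$3\delta+3\sqrt{2K'/B}+C_\delta(K+1/\theta)/B.$$
This is at most $4\delta$ when $B\ge C(L,k,\delta)K$. ∎

*Proof of Theorem 2.* Let $f^{(0)}(t)=f_w(x(t))$. Obtain $f^{(l)}$ from $f^{(l-1)}$ as follows: on each cell of length $B^{-l}$, switch off the neurons of the $l$-th ReLU layer whose knots lie in that cell. By induction, the output of this layer is then affine on each such cell.

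In $f^{(l-1)}$, the input of the $l$-th ReLU layer depends only on earlier weights and is affine on each cell of length $B^{-(l-1)}$. This layer and the later ones are still unmodified. Condition on the earlier weights. By (P1), except with probability $\delta$, the remaining weights have KL-divergence at most $K/\delta$. Rescale each cell to $[0,1]$ and apply Lemma 3 to it. This gives
$$\int_0^1TV\big(f^{(l-1)}(t),f^{(l)}(t)\big)\,dt\le2\delta .$$
Summing over $l$ proves the theorem with $\tilde f_w=f^{(L)}$. ∎

### 7.5 Theorem 1 – proof

*Part (a).* Say $\Sigma_1\ne\Sigma_2$. There is then a unit vector $v$ such that the log-odds $o^*=f_1^*-f_2^*$ has constant second derivative $2\gamma\ne0$ in direction $v$. Define $o_w$ and $\tilde o_w$ in the same way from $f_w$ and $\tilde f_w$.

On the ball $|x|\le2$, the input density and all the probabilities $\pi^*(y|x)$ are bounded below. Near $\sqrt{\pi^*}$, the log-odds is therefore a Lipschitz function of $\sqrt\pi$. Hence
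$$H(w)\ge c\int_{|x_0|\le1}\int_0^1\min\big\{1,(o_w-o^*)^2(x_0+tv)\big\}\,dt\,dx_0.\tag{14}$$

Fix $x_0$. Apply Theorem 2 with $\delta=1/4$, $K=1+KL(q\|p)$ and $B=\lceil CK\rceil$. Put $\ell=B^{-L}$ and $\varepsilon=|\gamma|\ell^2/100$.

On each cell of length $\ell$, the difference $o^*(x_0+tv)-\tilde o_w(t)$ is a quadratic with leading coefficient $\gamma$. Suppose its absolute value were at most $\varepsilon$ on more than half of the cell. That set would contain three points with consecutive gaps at least $\ell/5$. Their second divided difference would give $|\gamma|\le50\varepsilon/\ell^2=|\gamma|/2$, a contradiction.

So for uniform $t$ and $w\sim q$, the error of $\tilde o_w$ exceeds $\varepsilon$ with probability at least $1/2$. By Eq. (5), the error of $o_w$ exceeds $\varepsilon$ with probability at least $1/4$. Eq. (14) now gives $\mathbb E_qH\ge c\min\{1,\varepsilon^2\}\ge c'K^{-4L}$.

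*Part (b).* Let $R=C_0\sqrt{\log B}\ge1$, with $C_0$ chosen below. For each label $y$ and each vector $v$ of an orthonormal eigenbasis of $\Sigma_y$, we create a channel with input $s_0=\langle v,x\rangle+R$. For $|x|\le R$ we have $s_0\in[0,2R]$. Since $s_0(2R-s_0)=R^2-\langle v,x\rangle^2$, each $f^*_y$ is a linear combination of the quantities $s_0$ and $s_0(2R-s_0)$ of its channels, with $O(1)$ coefficients, plus a constant of size $O(R^2)$.

Put $a_l=2RB^{-l}$. For $s\in[0,a_{l-1}]$ define
$$\Lambda_l(s)=s_++2\sum_{j=1}^{B-1}(-1)^j(s-ja_l)_+,\qquad I_l(s)=(a_{l-1}-a_l)s_+-2a_l\sum_{j=1}^{B-1}(s-ja_l)_+ .$$
Then $\Lambda_l(s)=\operatorname{dist}(s,2a_l\mathbb Z)\in[0,a_l]$, and $I_l$ interpolates $s(a_{l-1}-s)$ at the multiples of $a_l$. Therefore
$$s(a_{l-1}-s)=I_l(s)+\Lambda_l(s)\big(a_l-\Lambda_l(s)\big).$$
With $s_l=\Lambda_l(s_{l-1})$, $A_0=0$ and $A_l=A_{l-1}+I_l(s_{l-1})$, iterating this identity gives
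$$|s_0(2R-s_0)-A_L|\le R^2B^{-2L}.\tag{15}$$

In each channel, the $l$-th ReLU layer has the $B+2$ neurons
$$(s_0)_+,\qquad(A_{l-1})_+,\qquad B^{-(l-1)/2}(s_{l-1}-ja_l)_+\quad(0\le j<B).$$
It is followed by a linear bottleneck that stores $(s_0,A_l,B^{-l/2}s_l)$. The last bottleneck is merged with the output layer. The stored values are nonnegative for $|x|\le R$, so the bottlenecks may also be ReLU layers. This gives a plain network of depth $2L-1$, or of depth $2L$ if the last bottleneck is kept.

The network has $O(B)$ parameters. The coefficients entering a wide layer are $O(1)$, the fan-in there is $O(1)$, and the biases are $O(R)$. The coefficients leaving a wide layer consist of $O(1)$ entries of size $O(R)$ and $O(B)$ entries of size $O(RB^{-1/2})$. Under the standard prior, the latter two groups are multiplied by $O(\sqrt B)$ to give the entries of $W^i$. The output biases are $O(R^2)$. The resulting parameter vector therefore satisfies $|w^*|^2=O(BR^2+R^4)=O(B\log B)$.

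A layer-by-layer comparison gives
$$|f_w(x)-f_{w'}(x)|\le C(1+|w|+|w'|)^M(1+|x|)\,|w-w'|.\tag{16}$$
Taking $w'=0$ bounds $|f_{w^*}(x)|$ by a constant times $B^{M+1}(1+|x|)$. For large $C_0$, the region $|x|>R$ thus contributes $O(B^{-4L})$ to $\mathbb E_x|f_{w^*}-f^*|^2$.

Let $q=N(w^*,B^{-2C_1}I)$, with $C_1$ large. Then
$$KL(q\|p)\le|w^*|^2/2+O(B\log B)=O(B\log B).$$
By Eqs. (15) and (16), $\mathbb E_q\mathbb E_x|f_w-f^*|^2=O(R^4B^{-4L})$. The Hessian of log-sum-exp is at most $I$, so $\mathcal E(w)\le\frac12\mathbb E_x|f_w-f^*|^2$. Eq. (4) follows. ∎

### 7.6 Theorem 3 – proof

Let $Z_t=\mathbb E_p\prod_{i\le t}\pi_w(y_i|x_i)/\pi^*(y_i|x_i)$. The chain rule gives
$$\mathbb E[-\log Z_t]=\sum_{i<t}\mathbb E_S\mathbb E_x\,KL(\pi^*\|\bar\pi_i).\tag{17}$$
Since $\mathbb EZ_t=1$, we also have $\mathbb E(-\log Z_t)_+\le1+\mathbb E[-\log Z_t]$.

*Lower bound.* Put $A=\sum_{t<m}e_t$, and choose $t<m$ with $e_t\le A/m$. Let $G=\{w:H(w)\le8A/m\}$. By Markov's inequality and Eq. (17), each of the events $q_t(G)\ge1/2$ and $Z_t\ge e^{-4(A+1)}$ has probability at least $3/4$. Hence
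$$p(G)=\mathbb E[Z_t\,q_t(G)]\ge\tfrac14e^{-4(A+1)}.$$
The measure $p(\cdot|G)$ thus has KL-divergence at most $4A+6$. Theorem 1(a) gives $8A/m\ge c(4A+7)^{-4L}$, which implies $A\ge c'm^{1/(4L+1)}$.

*Upper bound.* Use any of the networks of Theorem 1(b), with its posterior $q$ and $B=\lceil m^{1/(4L+1)}\rceil$. By Jensen's inequality,
$$\mathbb E[-\log Z_t]\le t\,\mathbb E_q\mathcal E+KL(q\|p)\le\Psi_t:=C\big(tB^{-4L}\log^2m+B\log m\big).$$
By Eq. (17), the first terms in Eq. (6) sum to at most $\Psi_m=O(B\log^2m)$. For the second terms we may assume that $m$ is large, since $H\le2$.

By Eq. (16), the cube $\|w\|_\infty\le m$ splits into $e^{O(B\log m)}$ cubes $Q$, in each of which any two networks have squared Hellinger distance at most $1/m$. Let $H_Q$ be the infimum of the squared Hellinger error over mixtures of networks in $Q$. By convexity and the triangle inequality, $H(w)\le2H_Q+2/m$ for $w\in Q$. The complement $Q_0$ of the large cube has prior mass at most $e^{-m}$. We add it to the partition and set $H_{Q_0}=0$.

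Define $Z_Q$ as $Z_t$, with $p$ replaced by $p(\cdot|Q)$. It is a product of $t$ likelihood ratios, each belonging to a mixture over $Q$ that is determined by the preceding examples. Successive conditioning gives $\mathbb E\sqrt{Z_Q}\le e^{-tH_Q/2}$.

Put $\omega_Q=q_t(Q)=p(Q)Z_Q/Z_t$. Nonnegativity of the KL-divergence gives $\sum_Q\omega_Q\log Z_Q\ge\log Z_t$. Therefore
$$\log Z_t+t\sum_Q\omega_QH_Q\le\sum_Q\omega_Q(\log Z_Q+tH_Q)\le2\log\sum_Q\sqrt{Z_Q}\,e^{tH_Q/2}.$$
Taking expectations yields $t\,\mathbb E\sum_Q\omega_QH_Q\le\Psi_t+O(B\log m)$.

For the complement we have
$$m\,\omega_{Q_0}\le\omega_{Q_0}\log\frac{Z_{Q_0}}{Z_t\,\omega_{Q_0}}\le Z_{Q_0}+(-\log Z_t)_++1,$$
so $\mathbb E\omega_{Q_0}\le(\Psi_t+3)/m$.

Altogether, $\mathbb E_S\mathbb E_{q_t}H\le C\Psi_t/t$ for $1\le t<m$, while the term $t=0$ is at most $2$. The sum over $t<m$ is $O(B\log^2m)$. Dividing by $m$ proves Eq. (7). ∎
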